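# Matching Optimal Wildfire Suppression in Polynomial Time with a Doubly Logarithmic Crew Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract.** When many wildfires burn at once, crews must be routed across them while each fire responds non-linearly to the work it receives. This paper gives a polynomial-time guarantee for this problem when earlier suppression is no worse than later suppression, with no convexity or smoothness assumption on the fire model. For fixed $\varepsilon,\delta>0$ and a horizon of $T$ periods, we compute a schedule whose damage is at most the optimum of the original fleet. The schedule replaces each crew by $O((\log\log T)^{1+\delta})$ crews of speed $1+\varepsilon$. This factor is independent of the number of fires, the number of crews, the geography and the fire dynamics. The algorithm rounds a new relaxation that conditions fire plans on a hierarchy of partial routes, whereas the existing two-sided relaxation can require a reinforcement linear in $T$. Under standard complexity assumptions, the exponent of $\log\log T$ cannot be reduced below one by algorithms that, like ours, run in time polynomial in $\log T$. If early work cannot replace late work, even a reinforcement of $2^{(\log T)^{1-\delta}}$ is insufficient.

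## 1. Introduction

In a severe wildfire season, agencies must decide which fires to fight, how intensely, and with which crews. Boussioux, Jacquillat, Reger and Wachspress (2026) model these decisions jointly. Each crew follows a route, each fire follows a trajectory of a general dynamical system, and linking constraints match the two. Their branch-and-price-and-cut algorithm is exact and performs well on data, but has no polynomial bound on its running time. This leaves open whether routing and triage can be optimized efficiently, with any guarantee, for general fire dynamics.

The question raises two technical challenges:

- *Complementarity over time.* Damage depends on the whole history of suppression. An initial attack may be worthless unless many crews follow it at several later dates, so fractional plans cannot be averaged.
- *Correlation through routes.* Fires share travel costs only if they are attacked together. One route can therefore commit many fires to the same later demand, and overload the fleet even though expected demand is within capacity.

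This paper shows that one property overcomes both challenges: early work can stand in for late work. Boussioux et al. call it *deferral-proofness* and use it to stabilize dual prices. We measure performance by resource augmentation, that is, by the reinforcement that lets an efficient algorithm match the best schedule of the original fleet.

The first contribution is a nested two-sided relaxation. It describes each route from coarse to fine in a tree of polynomial size, and bounds fire demands conditionally on every node of the tree. The tree loses only a constant factor in route length, in any metric.

The second contribution is a rounding algorithm that loses nothing in damage (Theorem 1). It uses $O((\log\log T)^{1+\delta})$ copies of each crew at speed $1+\varepsilon$. Equivalently, copies of ordinary speed deliver by time $(1+\varepsilon)t$ all the work due by time $t$. A variant uses faster crews instead of copies and respects rest requirements (Corollary 1).

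The third contribution is a set of lower bounds. The original two-sided relaxation can require a reinforcement of order $T$, even with all augmented GUB cuts (Proposition 1). A reinforcement of order $\log\log T/\log\log\log T$ is necessary for our relaxation and, under a complexity assumption, for every algorithm polynomial in $\log T$ (Theorem 2). Without deferral-proofness, the problem remains hard under a far larger reinforcement (Theorem 3).

## 2. Literature Review

*Optimizing wildfire suppression.* We use the multi-fire model of Boussioux et al. (2026). Delazeri and Ritt (2026) study the complexity of placing resources against a fire that spreads on a graph. Farhadi et al. (2021) give constant-factor approximations for the traveling firefighter problem, where one visit extinguishes a fire and the objective is a norm of the visit times.

*Routing and scheduling with guarantees.* Resource augmentation follows Kalyanasundaram and Pruhs (2000). Nagarajan and Ravi (2012) trade a $1+\varepsilon$ delay against fleet size in distance-constrained routing. Geometric time phases are standard for minimum latency (Blum et al. 1994), including with several depots (Post and Swamy 2015). Bansal and Pruhs (2014) allow arbitrary monotone costs in scheduling. In these models, a client's cost depends on one completion time. Here it depends on a trajectory, so each route faces about $\log T$ knapsack constraints that it shares with other routes. Constant factors are known for orienteering with one such constraint (see Aleman Espinosa and Swamy 2024). To our knowledge, no comparable guarantee was known for trajectory-dependent costs.

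*Methodology.* Our route tree combines the recursive splitting of Chekuri and Pál (2005) with telescoping volume ratios (Fakcharoenphol et al. 2004). Its closest relative is the multi-embedding of Bartal and Mendel (2004), whose loss in length grows with the number of scales. We avoid that loss by recording approximate endpoints and by keeping each fire only with probability one half. Top-down sampling comes from Garg et al. (2000), its exponential-moment analysis is in the spirit of Guo et al. (2022), and cancellations follow Bansal et al. (2012). Our covering step uses tree splitting (Even et al. 2004) and moats (Goemans and Williamson 1995).

## 3. Optimization Model Formulation

### 3.1. Problem statement and structure

There are $G$ fires, $J$ crews and $T\ge16$ periods, where period $t$ is the interval $(t-1,t]$. Crew $j$ starts at its origin $o_j$. Travel times $tt(\cdot,\cdot)$ are symmetric, satisfy the triangle inequality, and may be zero. In each period, a crew can perform one unit of work on one fire. If it works on $g$ in period $t$, then $tt(o_j,g)\le t-1$. If it next works on $g'$ in period $t'$, then $tt(g,g')\le t'-t-1$.

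Fire $g$ has a set $\mathcal Q_g$ of plans, including an *idle* plan with no demand. Plan $q$ demands $B_{qt}\in\{0,\dots,J\}$ crews in period $t$ and causes damage $d_q$. A solution selects routes and plans so that every demand is met in its period. Let $\mathrm{OPT}$ be the least total damage.

As in the implementation of Boussioux et al., travel consumes time but has no separate cost. Rest requirements can only increase $\mathrm{OPT}$, and we return to them in Corollary 1. Disjoint jurisdictions can be treated separately.

**Definition 1.** The *$(k,s)$-reinforced fleet* has $k$ copies of each crew at that crew's origin. Each copy travels and works $s$ times faster, in continuous time and with divisible work. A schedule *covers* plan $q\in\mathcal Q_g$ if, for every $t$, it performs at least $\sum_{t'\le t}B_{qt'}$ units of work on $g$ by time $t$.

**Assumption 1 (Deferral-proofness).** If a schedule covers $q\in\mathcal Q_g$, then fire $g$ causes damage at most $d_q$.

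This is the cumulative form of deferral-proofness that underlies Proposition 1 of Boussioux et al., extended to the work levels of the reinforced fleet. It describes fires that are already burning when the schedule is drawn up.

Fix a rational $\varepsilon\in(0,1/6]$ and let $r_i=(1+\varepsilon)^i$. *Phase* $i\ge0$ consists of the periods $t$ with $r_{i-1}<t\le r_i$. We use $P=\max\{4,1+\lceil\log_{1+\varepsilon}T\rceil\}$ phases, and write $w_{qi}$ for the total demand of plan $q$ in phase $i$.

**Assumption 2 (Pricing).** Given efficiently computable functions $\psi_i:\mathbb Z_+\to[0,\infty]$ with $\psi_i(0)=0$, one can minimize $d_q+\sum_i\psi_i(w_{qi})$ over $q\in\mathcal Q_g$ in polynomial time.

This assumption always holds when plans are the paths of a given time-state network. It suffices to compute a shortest path with one extra label for the work done in the current phase. Throughout, logarithms are in base 2, and constants in $O(\cdot)$ depend only on $\varepsilon$ and on a fixed $\delta\in(0,1)$.

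### 3.2. Limits of the two-sided relaxation

The relaxation of Boussioux et al. selects a distribution of routes for each crew and of plans for each fire. It requires expected supply to meet expected demand at each fire in each period. Their GUB and augmented GUB cuts are *single-period* inequalities: the coefficient of a fire's plan or a crew's route depends only on its demand or assignment in one fixed period.

**Proposition 1.** *For every even $T$, there is a deferral-proof instance where this relaxation has value zero, even with all valid single-period inequalities, but a $(k,s)$-reinforced fleet attains zero damage only if $ks\ge T/4$.*

### 3.3. Phase-based representation

A *selection* assigns one plan $q_g$ to each fire of some subset. The following conditions separate its travel needs from its work needs.

**Definition 2.** A selection is *$\kappa$-serviceable* if two conditions hold.

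- *Travel.* For each $j$ and $i$, there is a set $F_{ji}$ of fires within distance $(1+2\varepsilon)r_i$ of $o_j$ that lies on a closed walk through $o_j$ of length at most $\kappa r_i$. Every fire with $w_{q_gi}>0$ belongs to some $F_{ji'}$ with $i'\le i$.
- *Work.* In each phase $i$, every demand $w_{q_gi}$ can be split among the crews with $tt(o_j,g)\le(1+\varepsilon)r_i$, so that no crew receives more than $\kappa r_i$ in total.

Serviceability passes to subsets of fires. The factors $\kappa$ add when selections on disjoint sets are combined.

**Proposition 2.** *Given a $\kappa$-serviceable selection with $\kappa\ge1$, and its walks, one can compute in polynomial time a schedule for an $(O(\kappa),1+7\varepsilon)$-reinforced fleet that covers all its plans.*

### 3.4. Route trees

Let $m=\lceil1/\delta\rceil$, and let $b$ be the least even integer that is at least $\max\{8,(\log P)^{1/m}\}$. Define
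$$h=\lceil\log_bP\rceil,\qquad N=b^h,\qquad K=20bh.$$
Then $b^m\ge h$, $P\le N\le bP$, and $\log P\le K=O((\log P)^{1+\delta})$.

A *slot* is a pair $(j,i)$ for which the set $V_{ji}$ of fires within distance $r_i$ of $o_j$ is nonempty. Within a slot, we write $r=r_i$ and $\rho=5r/N$.

**Proposition 3.** *For each slot, one can build in polynomial time a rooted tree of height at most $h$ with the following properties. Some leaves are called stops. Each stop $\ell$ has an anchor $u_\ell$, which is a point within distance $r$ of $o_j$ in an extension of the metric.*

1. *The children of each internal node are the arcs of a layered digraph whose source–sink paths have $b$ arcs. A skeleton is obtained by selecting the root and then, recursively, one such path at each selected internal node.*
2. *The anchors of the stops of any skeleton lie on a walk of length at most $50r$.*
3. *Let $F\subseteq V_{ji}$ lie on a path of length at most $r$. There is a random skeleton, with a partial assignment of $F$ to its stops, that assigns each fire of $F$ with probability exactly $1/2$. The fires assigned to $\ell$ lie on a path from $u_\ell$ of length at most $2\rho$.*

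A skeleton has at most $N$ stops. It thus resolves a route into roughly as many parts as there are phases, which is why a height of $O(\log\log T)$ suffices.

### 3.5. Nested two-sided relaxation

An *order* $\omega=(q,a,\theta)$ for fire $g$ consists of a plan and a division of its work among crews:
$$r_i\sum_ja_{ji}=w_{qi},\qquad 0\le a_{ji}\le\theta_i\le1,\qquad a_{ji}=0\ \text{ if }tt(o_j,g)>(1+\varepsilon)r_i.$$
Its damage is $d_\omega=d_q$.

Consider a stop $\ell$ of slot $(j,i)$. We create a variable $y_{\ell\omega}\ge0$ for each order with no work before phase $i$ whose fire lies in $V_{ji}$ and within distance $2\rho$ of $u_\ell$. Let $y_{\ell g}$ be the sum of these variables over the orders of $g$. The variable $y^0_g\ge0$ selects the idle plan, whose damage is $d^0_g$. The variable $z_v\ge0$ selects tree node $v$. We write $\ell\preceq v$ if $\ell$ lies in the subtree of $v$.

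A vector $(x_g)$ is *reachable from $u$ with length $L$* if there are nonnegative arc weights, on the complete digraph formed by $u$ and the fires, such that:

- the total weighted length is at most $L$;
- inflow is at least outflow at each fire;
- every set of fires containing $g$ has inflow at least $x_g$.

The relaxation is
$$\mathrm{LP}=\min\ \sum_gd^0_gy^0_g+\sum_{\ell,\omega}d_\omega y_{\ell\omega}$$
subject to
$$\begin{aligned}
&y^0_g+\textstyle\sum_\ell y_{\ell g}=1&&\forall g&&(1)\\
&\textstyle\sum_{\ell,\omega}a_{ji}(\omega)\,y_{\ell\omega}\le1&&\forall j,i&&(2)\\
&\textstyle\sum_{\ell\preceq v}\sum_\omega\theta_i(\omega)\,y_{\ell\omega}\le2z_v&&\forall v,i&&(3)\\
&\textstyle\sum_{\ell\preceq v}y_{\ell g}\le2z_v&&\forall v,g&&(4)\\
&z=1\text{ at roots, and }z\text{ on the children of }v\text{ is a flow of value }z_v&&\forall\text{ internal }v&&(5)\\
&(y_{\ell g}/2)_g\text{ is reachable from }u_\ell\text{ with length }2\rho z_\ell&&\forall\ell&&(6)\\
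&\big(\textstyle\sum_{\ell\text{ in }(j,i)}y_{\ell g}\big)_g\text{ is reachable from }o_j\text{ with length }r_i&&\forall\text{ slots }(j,i)&&(7)
\end{aligned}$$
The digraph in (6) uses only the fires eligible at $\ell$, and the one in (7) uses $V_{ji}$.

Constraint (2) links supply and demand in expectation. Alone, it would allow a route of probability $1/P$ to commit its fires to $P$ times the capacity of a later phase. Constraints (3) prevent this at every level of the tree. Constraints (4) prevent a partial route from counting one fire many times.

**Proposition 4.** *We have $\mathrm{LP}\le\mathrm{OPT}$. Under Assumption 2, an optimal solution of polynomial support can be computed in polynomial time.*

## 4. Two-Stage Rounding Algorithm

By (1), an optimal solution defines a distribution of damage for each fire. Let the *target* $c_g$ be the smaller of $d^0_g$ and the least median of this distribution. Then
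$$\mathrm{LP}\ge\sum_gc_g-\Gamma,\qquad\text{where }\ \Gamma=\sum_g\ \sum_{\ell,\ \omega\text{ of }g}y_{\ell\omega}\,(c_g-d_\omega)^+.\tag{8}$$
The first stage meets every target with certainty. The second stage recovers the savings $\Gamma$.

### 4.1. Baseline plans

**Proposition 5.** *One can compute in expected polynomial time an $O(\log P)$-serviceable selection with $d_{q_g}\le c_g$ for every fire $g$.*

The difficulty is that one order may draw on arbitrarily many crews. We avoid a union bound over crews by controlling only the average load on the crews that each order uses.

### 4.2. Improving offers

Consider a stop with $z_\ell>0$. Arborescence packing (Fact 1 in EC.2) turns (6) into a random tree rooted at $u_\ell$. Its expected length is at most $2\rho$, and it contains each fire $g$ with some probability $x_g\ge y_{\ell g}/(2z_\ell)$. For an order $\omega$ of a fire with $x_g>0$, let $\xi_\omega=y_{\ell\omega}/(2z_\ell x_g)$. These numbers sum to at most one for each fire. The *mass* of a fire is $\sum_\omega\xi_\omega\sum_i\theta_i(\omega)$.

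List the fires of each tree in depth-first order. Cut the list greedily into maximal *pieces*, each of which is a single fire or has length at most $\rho$ and mass at most one.

Let $p=2/K$. A *round* makes $K$ independent *runs* in each slot, and a run has three steps.

1. Sample a skeleton from the top down, using a path decomposition of the flow (5) independently at each selected internal node.
2. At each selected stop, sample every piece independently, with the probability of its tree.
3. In each sampled piece, every fire independently issues at most one *offer*, equal to $\omega$ with probability $p\xi_\omega$.

In a round, the expected number of offers of $\omega$ at $\ell$ is $y_{\ell\omega}$. Let $A_{ji}$ be the sum of $a_{ji}$ over all offers of the round, and let $\Lambda=8+\ln(4P)$. An offer $\omega$ is *cancelled* if its slot has more than $56NK$ sampled pieces, or if for some phase $i$
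$$\sum_ja_{ji}(\omega)A_{ji}>\Lambda\sum_ja_{ji}(\omega).$$
Otherwise it *survives*.

**Proposition 6.** *Every selection formed from the surviving offers of a round is $O(K)$-serviceable. For any set $\mathcal S$ of pairs $(\ell,\omega)$ belonging to one fire, some offer in $\mathcal S$ survives with probability at least $\frac1{128}\sum_{\mathcal S}y_{\ell\omega}$.*

### 4.3. Full algorithm

**Algorithm 1.** NestedRounding.

> **Initialization.** Build the route trees, solve (1)–(7), and compute the targets and $\Gamma$.
>
> **Step 1.** Compute the baseline plans. If $\Gamma=0$, go to Step 4. If an order in the support has $c_g-d_\omega\ge\Gamma$, use it for its fire and go to Step 4.
>
> **Step 2.** Perform 256 independent rounds. Give each fire the least damaging plan among its baseline and its surviving offers.
>
> **Step 3.** If the total damage exceeds $\mathrm{LP}$, discard the offers and return to Step 2.
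>
> **Step 4.** Return the plans and the schedule of Proposition 2.

**Theorem 1.** *Fix $\varepsilon,\delta>0$. Under Assumptions 1 and 2, Algorithm 1, run with phase parameter at most $\varepsilon/7$, always returns a schedule of total damage at most $\mathrm{LP}\le\mathrm{OPT}$ for a $(k,1+\varepsilon)$-reinforced fleet, where*
$$k=O\big((\log\log T)^{1+\delta}\big).$$
*Its expected running time, counting calls to the pricing routine, is polynomial in $G$, $J$, $\log T$ and the bit length of the data.*

The same plans can be executed without extra crews. Suppose that crew $j$ needs one rest of $\gamma$ periods, which must begin by time $R_j\ge1$ at a base within distance $R_j$ of $o_j$. This is the single-rest regime of Boussioux et al.

**Corollary 1.** *The original crews can attain damage at most $\mathrm{OPT}$ and take their rests in full, at speed $O\big((1+\gamma/\min_jR_j)(\log\log T)^{1+\delta}\big)$. The schedule is computable in expected polynomial time.*

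## 5. Lower Bounds

An algorithm *matches* $\mathrm{OPT}$ if it returns plans of total damage at most $\mathrm{OPT}$ and a reinforced schedule that covers them. The growth with $T$ arises even without travel.

**Theorem 2.** *There is a constant $c_0>0$ such that the following holds whenever $ks\le c_0\log\log T/\log\log\log T$. Both parts concern instances with one crew and zero travel times that satisfy Assumptions 1 and 2.*

1. *For infinitely many $T$, there is an instance on which no $(k,s)$-reinforced schedule has damage at most $\mathrm{LP}$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, no polynomial-time algorithm matches $\mathrm{OPT}$ with a $(k,s)$-reinforced fleet when $T$ is written in binary and plans are described implicitly.*

The next result shows that deferral-proofness is essential, even when the input is fully explicit.

**Theorem 3.** *Fix $\delta\in(0,1)$, and require each demand to be met within its own period. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no algorithm polynomial in $T$ and in the size of the plan lists attains damage $\mathrm{OPT}$ with $k\le2^{(\log T)^{1-\delta}}$ and $s\le\sqrt T$.*

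## 6. Conclusion

This paper showed that deferral-proofness governs the tractability of joint crew routing and wildfire triage. With it, a nearly doubly logarithmic reinforcement lets a polynomial-time algorithm match the optimal damage for arbitrary dynamics and geography. Without it, no polylogarithmic reinforcement suffices under standard assumptions.

The results concern the worst case. The constants and the degree of the running time are large, and we make no computational claims. Three questions remain open. Theorem 2 does not exclude a constant reinforcement in time polynomial in $T$. We do not know whether the speed $1+\varepsilon$ can be lowered to one. Finally, future ignitions and adaptive responses to uncertain spread lie outside the model.

---

# Electronic Companion

## EC.1. Proofs from Section 3

### EC.1.1. Proof of Proposition 1

Take one crew and $\Delta=T/2$ fires, with all distances between the origin and the fires, and between fires, equal to $\Delta$. A fire causes damage zero if it receives a unit of work, and damage one otherwise.

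For each fire $g$, give weight $1/\Delta$ to the route that goes to $g$ and works there in periods $\Delta+1,\dots,2\Delta$. For each such period $t$, give weight $1/\Delta$ to the plan of $g$ that demands one crew in period $t$ only. Expected supply equals expected demand, and the damage is zero.

Fix $t>\Delta$. For each $g$, consider the integer solution that follows route $g$, uses the plan of period $t$ for $g$, and leaves the other fires idle. The average of these $\Delta$ solutions has the same distributions of demands and assignments in period $t$ as the fractional solution. For $t\le\Delta$, the all-idle solution has this property. Hence every valid single-period inequality holds.

A copy of speed $s$ visits at most $sT/\Delta=2s$ fires, so zero damage requires $2ks\ge\Delta$. ∎

### EC.1.2. Proof of Proposition 2

Fix a phase $i$. Since $\sum_{i'\le i}r_{i'}\le2r_i/\varepsilon$, the fires of $\bigcup_{i'\le i}F_{ji'}$ lie on a walk of length at most $2\kappa r_i/\varepsilon$. Cut their sequence into at most $1+2\kappa/\varepsilon^2$ paths of length at most $\varepsilon r_i$, which we say are owned by crew $j$. Attach each fire with work in phase $i$ to one path containing it.

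A *shift* traverses one path and performs at most $\varepsilon r_i$ work along it. A path with total work $W$ needs $\lfloor W/(\varepsilon r_i)\rfloor$ full shifts and one partial shift. Give the partial shift to the owner.

The work condition assigns the full shifts fractionally to crews within distance $(1+\varepsilon)r_i$ of some fire of the path, with at most $\kappa/\varepsilon$ shifts per crew. By integrality of flows, there is an integral assignment with at most $\lceil\kappa/\varepsilon\rceil$ per crew. Each crew thus has $O(\kappa)$ shifts in phase $i$, all within distance $(1+2\varepsilon)r_i$ of its origin.

Give each shift to a separate copy. At ordinary speed, a copy that leaves at time $\varepsilon r_i$ finishes its work by $(1+5\varepsilon)r_i$ and is back by $4r_i$. It is ready for phase $i+\Pi$, where $\Pi=\lceil\log_{1+\varepsilon}(4/\varepsilon)\rceil$. Therefore $\Pi$ teams of $O(\kappa)$ copies suffice in rotation.

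Now accelerate this schedule by the factor $1+7\varepsilon\ge(1+5\varepsilon)(1+\varepsilon)$. The work of phase $i$ is complete by time $r_{i-1}$, which precedes the end of every period of that phase. All plans are covered. ∎

### EC.1.3. Proof of Proposition 3

*Points and centers.* Embed $\{o_j\}\cup V_{ji}$ isometrically in a space with the maximum norm, by mapping each location to its vector of distances. We keep the notation $tt$. Let
$$X=\{(1-t/N)g+(t/N)g':\ g,g'\in V_{ji},\ t=0,\dots,N\},\qquad n=|X|.$$
All points of $X$ are within distance $r$ of $o_j$. Let $\mathrm{Vol}(x,L)$ be the number of points of $X$ within distance $L$ of $x$. For integers $\lambda$, put $L_\lambda=b^\lambda\rho$ and $\sigma_\lambda=L_{\lambda-m}\le L_\lambda/8$. Note that $L_h=5r$.

For each $\lambda=0,\dots,h-1$, scan $X$ by decreasing $\mathrm{Vol}(x,\sigma_\lambda)$. Make $x$ a *$\lambda$-center* if its ball of radius $\sigma_\lambda$ in $X$ is disjoint from those of the earlier centers. Let $\pi_\lambda(x)=x$ for a center. Otherwise let $\pi_\lambda(x)$ be an earlier center whose ball meets that of $x$. Then
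$$tt(x,\pi_\lambda(x))\le2\sigma_\lambda,\qquad\mathrm{Vol}(\pi_\lambda(x),\sigma_\lambda)\ge\mathrm{Vol}(x,\sigma_\lambda).\tag{EC.1}$$

*Construction and Property 1.* Each node has a height, a label $(u,u')\in X^2$ and a weight. The root has height $h$, an arbitrary label and weight one. A node of height $\lambda\ge1$ is internal if its weight is at least $n^{-8(m+2)}$.

The children of an internal node are the triples $(t,x,x')$ such that $t\in\{1,\dots,b\}$, the points $x,x'$ are $(\lambda-1)$-centers within distance $2L_\lambda$ of $u$, and $tt(x,x')\le2L_{\lambda-1}$. Such a child has height $\lambda-1$ and label $(x,x')$. Its weight is its parent's weight multiplied by
$$\frac{\mathrm{Vol}(x,\sigma_{\lambda-1})\,\mathrm{Vol}(x',\sigma_{\lambda-1})}{\mathrm{Vol}(u,3L_\lambda)^2}.$$

View this child as an arc from $(t-1,x)$ to $(t,x')$. The sources are the vertices $(0,x)$ with $tt(x,u)\le4\sigma_\lambda$, and the sinks are the vertices $(b,x)$ with $tt(x,u')\le4\sigma_\lambda$. At the root, these two distance conditions are dropped. The stops are the nodes of height zero, and the anchor of a stop is the first point of its label.

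The balls of radius $\sigma_{\lambda-1}$ around the candidate centers are disjoint and lie within distance $3L_\lambda$ of $u$. Thus, for each $t$, the children with index $t$ weigh at most as much as their parent in total. Each height therefore carries weight at most $N$, and there are at most $hNn^{8(m+2)}$ internal nodes. Each has at most $bn^2$ children, so the tree has polynomial size.

*Property 2.* We claim that each selected non-root node of height $\lambda$ and label $(u,u')$ admits a walk from $u$ to $u'$ that passes through the anchors selected below it and has length at most $(2+8\lambda b^{-m})L_\lambda$.

At a leaf, use the direct edge. At an internal node, concatenate the walks of the $b$ selected children and add two edges of length at most $4\sigma_\lambda=4b^{-m}L_\lambda$. This proves the claim by induction. At the root, concatenation gives length at most $10L_h=50r$, because $b^m\ge h$.

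*Property 3.* If $F$ is empty, apply the construction below to any single fire and discard the assignment. Otherwise, by the minimax theorem, it suffices to find for each probability vector $\nu$ on $F$ a skeleton and an assignment that capture $\nu$-weight at least $1/2$. Random deletions then make each probability exactly $1/2$.

Traverse the path through $F$ forward and back, along straight segments. Cut this closed curve into $N/2$ sections of length at most $4r/N$, and place each fire in one section containing it. Represent each section by a point of $X$ within distance $r/(2N)$ of its start.

Repeat the representative of section $e$ exactly $1+\lfloor N\nu(e)/2\rfloor$ times, and add further repetitions to reach $N$ terms. We obtain a cyclic sequence $(x_t)_{t\in\mathbb Z_N}$ with $tt(x_t,x_{t+1})\le\rho$. Section $e$ occupies at least $N\nu(e)/2$ positions.

Choose a rotation $U\in\mathbb Z_N$. For $\lambda<h$ and each multiple $t$ of $b^\lambda$, give the interval $[t,t+b^\lambda]\subseteq[0,N]$ the label
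$$\big(\pi_\lambda(x_{U+t}),\ \pi_\lambda(x_{U+t+b^\lambda})\big).$$
Consider such an interval with $\lambda\ge1$ and label $(u,u')$. By (EC.1), the label points of its $b$ subintervals have three properties:

- they lie within distance $L_\lambda+4\sigma_\lambda\le2L_\lambda$ of $u$;
- consecutive points are within distance $L_{\lambda-1}+4\sigma_{\lambda-1}\le2L_{\lambda-1}$;
- the first and last points are within distance $4\sigma_\lambda$ of $u$ and $u'$, respectively.

At the root, the second property still holds, and the first holds because $X$ has diameter at most $2r$. Following these labels from the root until leaves are reached therefore defines a skeleton.

Each position $t\in\{0,\dots,N-1\}$ determines a chain of intervals ending with $[t,t+1]$. Let $W_t$ be the product of the $h$ weight factors along this chain. Each factor is at most one. Hence, if $W_t\ge n^{-8(m+2)}$, the chain reaches a stop, and we call $t$ *good*.

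Let $x$ be the term of the sequence at an endpoint of the chain's interval of height $\lambda-1$. It lies within distance $2L_\lambda$ of the parent's point $u$. Since $b\ge8$, we have $\mathrm{Vol}(u,3L_\lambda)\le\mathrm{Vol}(x,L_{\lambda+1})$. By (EC.1), this endpoint contributes at most
$$\log\mathrm{Vol}(x,L_{\lambda+1})-\log\mathrm{Vol}(x,L_{\lambda-1-m})$$
to $-\log W_t$. For fixed $x$, the sum of these terms over $\lambda$ telescopes to at most $(m+2)\log n$.

If $U$ is uniform, each endpoint is a uniformly distributed term of the sequence. Therefore $\mathbb E[-\log W_t]\le2(m+2)\log n$. By Markov's inequality, each position is good with probability at least $3/4$. Some rotation thus has at most $N/4$ positions that are not good.

For this rotation, the sections with no good position have total $\nu$-weight at most $1/2$. Assign the fires of every other section to the stop of one of its good positions. The path from the anchor has length at most $2\sigma_0+r/(2N)+4r/N\le2\rho$. ∎

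### EC.1.4. Proof of Proposition 4

Take an optimal solution and delete all work in excess of its plans. A fire without work can be given the idle plan, which we take to be the least damaging plan with no demand. Place every other fire in a slot $(j,i)$, where $i$ is its first phase with work and crew $j$ works on it in that phase.

The set $F$ placed in slot $(j,i)$ lies on a path from $o_j$ of length at most $r_i$. Its diameter is at most $\varepsilon r_i$, because two periods of phase $i$ differ by at most $\varepsilon r_i$.

For a phase $i'\ge i$, let $W_{j'}\le r_{i'}$ be the work of crew $j'$ on $F$ in that phase, and let $W=\sum_{j'}W_{j'}$. For $g\in F$, define the order $\omega_g$ by
$$\theta_{i'}=w_{q_gi'}/W,\qquad a_{j'i'}=\theta_{i'}W_{j'}/r_{i'},$$
with zeros if $W=0$ or $i'<i$. A crew with $W_{j'}>0$ starts within distance $r_{i'}+\varepsilon r_i\le(1+\varepsilon)r_{i'}$ of $g$, so this is a valid order. Moreover,
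$$\sum_{g\in F}\theta_{i'}(\omega_g)\le1,\qquad\sum_{g\in F}a_{j'i'}(\omega_g)=W_{j'}/r_{i'}.\tag{EC.2}$$

Apply Property 3 of Proposition 3 to $F$. Let $z_v$ be the probability that $v$ is selected, and let $y_{\ell\omega_g}$ be twice the probability that $g$ is assigned to $\ell$.

Constraints (1), (4) and (5) are immediate. Constraint (3) follows from the first relation in (EC.2), and (2) follows by summing the second over slots. The expected incidence vector of the path at stop $\ell$ certifies (6), and the crew's own path certifies (7). The objective equals $\mathrm{OPT}$.

Reachability can be written with one flow per fire, so the program has polynomially many rows. For a fixed plan, $(a,\theta)$ ranges over a product of one polytope per phase, and only its vertices are needed as columns.

For a fixed stop and fire, the least reduced cost of an order with plan $q$ is a constant plus $d_q+\sum_i\psi_i(w_{qi})$. Here $\psi_i(w)$ is the value of a small linear program with the nonnegative prices of (2) and (3). It is infinite if that program is infeasible, or if $w>0$ and $i$ precedes the slot's phase. Assumption 2 therefore separates the dual. The ellipsoid method then yields an optimal primal solution of polynomial support (Grötschel et al. 1988). ∎

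## EC.2. Proofs from Section 4

We use two published results.

**Fact 1** (Bang-Jensen et al. 1995; polynomial-time version in Post and Swamy 2015). *Consider a digraph with root $u$ and nonnegative rational arc weights $f$, where inflow is at least outflow at every other vertex. One can compute in polynomial time a distribution of out-arborescences rooted at $u$ with two properties. Each arc $e$ appears with probability at most $f_e$. Each vertex $g$ appears with probability equal to the smaller of one and the minimum $u$–$g$ cut value.*

**Fact 2** (Harris and Srinivasan 2019). *Suppose that each of several variables has a distribution over finitely many values. Each variable–value pair has a column with entries in $[0,1]$ that sum to at most $D\ge2$. If the expected sum of the chosen columns is at most 8 in every row, one can choose values in expected polynomial time so that the sum is $O(\log D)$ in every row.*

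### EC.2.1. Proof of Proposition 5

A fire with $c_g=d_g^0$ takes its idle plan. For every other fire, the pairs $(\ell,\omega)$ with $d_\omega\le c_g$ have $y$-weight at least $1/2$. Let $i_g$ be a weighted median of their slot phases. Those with phase at most $i_g$ weigh at least $1/4$, and so do those with phase at least $i_g$.

Lemma EC.1 uses the former pairs to place $g$ in a set $F_{ji_g}$. Lemma EC.2 chooses its plan among the latter pairs, which have no work before phase $i_g$. Together they prove the proposition.

**Lemma EC.1.** *For each $i$, the set $M=\{g:i_g=i\}$ can be covered by sets $F_{ji}$ that meet the distance and length bounds of Definition 2 with $\kappa=O(1)$.*

*Proof.* Write $r=r_i$. Merge all origins into one root, whose distance to $g$ is $\min_jtt(o_j,g)$. Take a minimum spanning tree on $M$ and the root, and let $\beta_g$ be the length of the parent edge of $g$. For $S\subseteq M$, let $\mathcal N(S)$ be the set of crews that start within distance $r$ of a fire of $S$. We first prove that
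$$\sum_{g\in S}\beta_g\le16\,r\,|\mathcal N(S)|/\varepsilon.\tag{EC.3}$$

Let $f$ be the sum of the arc weights in (7) over the slots $(j,i')$ with $j\in\mathcal N(S)$ and $i'\le i$. Its length is at most $2r|\mathcal N(S)|/\varepsilon$. Every set of fires that meets $S$ has inflow at least $1/4$.

For $0<\tau<\beta_g$, let $C_g(\tau)$ be the component of $g$ formed by tree edges of length at most $\tau$. Its top vertex is $g$, so these components are distinct and avoid the root. By minimality of the tree, they are at distance greater than $\tau$ from the rest of $M$ and from all origins. Let $U_g(\tau)$ be the set of all fires within distance $\tau/2$ of $C_g(\tau)$. For fixed $\tau$, these sets are disjoint.

Suppose that an arc $(x,x')$ enters $U_g(\tau)$, and let $g'$ be a fixed fire of $M$ nearest to $x'$. Then $tt(x',g')\le\tau/2$, so $g'\in C_g(\tau)$. Hence
$$tt(x',g')\le\tau/2<tt(x,g')\le tt(x',g')+tt(x,x').$$
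The arc thus enters one of these sets only for $\tau$ in an interval of length $2\,tt(x,x')$. Integrating the inflows over $\tau$ shows that $\frac14\sum_{g\in S}\beta_g$ is at most twice the length of $f$. This proves (EC.3).

Now attach each child of the root to its nearest origin, and give fire $g$ the weight $\beta_g$. Process the vertices from the leaves upward. Each fire passes to its parent a possibly empty set of weight less than $\varepsilon r$, which is joined to that parent by the parent edges of its members.

At a vertex, merge the sets received one by one, and close a *group* whenever the accumulated weight reaches $\varepsilon r$. If the vertex is a fire, add it to the remaining set. Close this set as a group if its weight is at least $\varepsilon r$, and otherwise pass it upward. If the vertex is an origin, give the remaining set to its crew.

Every group has weight at least $\varepsilon r$ and lies on a tree of length at most $2\varepsilon r$. (A group closed by adding the current fire does not need that fire's parent edge.) By (EC.3) and Hall's theorem, each group can be assigned to a crew within distance $r$ of one of its fires, with at most $\lceil16/\varepsilon^2\rceil$ groups per crew. Each group lies within distance $(1+2\varepsilon)r$ of its crew's origin and adds at most $(2+4\varepsilon)r$ to its closed walk. The remaining set adds at most $2\varepsilon r$. ∎

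**Lemma EC.2.** *Suppose that each fire has a distribution of orders and that $\sum_g\mathbb E[a_{ji}]\le4$ for all $j,i$. One can choose an order for each fire, in expected polynomial time, whose plans satisfy the work condition with $\kappa=O(\log P)$.*

The hypothesis holds in our application by (2), because we condition on weight at least $1/4$.

*Proof.* The *size* of an order in phase $i$ is $\sum_ja_{ji}$. Fix $g$ and $i$, and let $\bar s$ be the expected size. Any size at most $\bar s$ can be served by the mean vector $\mathbb E[a_{\cdot i}]$. These mean vectors load each crew by at most 4, in units of $r_i$.

Let $H=\lceil\log4P\rceil$. Divide the sizes in $(\bar s,2^H\bar s]$ into the $H$ classes $(2^{e-1}\bar s,2^e\bar s]$. Call a class an *item* if its probability is at least $1/(4PH)$.

Discard every order whose size in some phase exceeds the mean and belongs to no item. By Markov's inequality, the discarded orders of a fire have probability at most $P\big(\frac1{4P}+\frac H{4PH}\big)=\frac12$. Conditioning on the remaining orders at most doubles probabilities.

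For an item $o$ of phase $i$, let $\alpha_o=\mathbb E[a_{\cdot i}\mid o]\in[0,1]^J$, computed before discarding, and let $|\alpha_o|=\sum_j\alpha_{oj}$. Every size in the class is at most $2|\alpha_o|$. Within a phase,
$$\sum_o\Pr(o)\,\alpha_{oj}\le4,\qquad\text{and hence}\qquad\sum_o\alpha_{oj}\le16PH.$$

Sort the items of each phase by nondecreasing $|\alpha_o|$, and write $o'\le o$ for this order. Create one row for each item $o$. If a fire's order belongs to an item $o'\le o$ of the same phase, its entry in row $o$ is $\langle\alpha_o,\alpha_{o'}\rangle/|\alpha_o|\le1$. Otherwise its entry is zero.

Each row has expectation at most 8 after conditioning. The entries due to one item $o'$ sum to
$$\sum_{o\ge o'}\frac{\langle\alpha_o,\alpha_{o'}\rangle}{|\alpha_o|}\le\frac{\langle\sum_o\alpha_o,\ \alpha_{o'}\rangle}{|\alpha_{o'}|}\le16PH.$$
Column sums are thus at most $16P^2H$. Fact 2 chooses orders with all row sums at most some $\Lambda'=O(\log P)$.

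Call an item *active* if the chosen order of its fire belongs to it. For an active item $o$, let $\Lambda_{oj}$ be the sum of $\alpha_{o'j}$ over the active items $o'\le o$. Row $o$ states that $\sum_j\alpha_{oj}\Lambda_{oj}\le\Lambda'|\alpha_o|$. The crews with $\Lambda_{oj}\le2\Lambda'$ therefore carry at least half of $|\alpha_o|$.

Let each such crew supply $4\alpha_{oj}$ to the item. The total is at least $2|\alpha_o|$, which meets the demand. By considering the last item that uses crew $j$, we see that this crew supplies at most $8\Lambda'$ in the phase. Thus $\kappa=4+8\Lambda'$ suffices. ∎

### EC.2.2. Proof of Proposition 6

A *test function* on orders is either the indicator of belonging to a given fire, or $\varphi(\omega)=\sum_j\eta_ja_{ji}(\omega)$ for a phase $i$ and a probability vector $\eta$. In the second case, $\varphi\le\theta_i\le1$. Let $Z$ be the sum of $\varphi$ over all offers of a round, before cancellations. A *potential offer* specifies a run, a stop, a piece and an order.

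**Lemma EC.3.** *For every test function and every potential offer of positive probability, $\mathbb E[e^Z\mid\text{the offer is issued}]\le e^8$.*

*Proof.* Consider one run, conditionally on the selection of node $v$. Let $Z_v$ be the contribution of its subtree and $\mu_v$ its mean. By (3) or (4),
$$\mu_v=\frac p{2z_v}\sum_{\ell\preceq v}\sum_\omega\varphi(\omega)\,y_{\ell\omega}\le p=\frac1{10bh}.$$
We show by induction on the height $\lambda$ of $v$ that
$$\mathbb E\,e^{Z_v}\le\exp(C_\lambda\mu_v),\qquad C_\lambda=3(1+6bp)^\lambda\le3e^{0.6}<6.\tag{EC.4}$$

A sampled piece has mean contribution $\mu\le p$. Indeed, either at most one of its fires contributes, or its mass is at most one and $\varphi\le\theta_i$. Its fires act independently, and $e^x\le1+2x$ on $[0,1]$, so its exponential moment is at most $e^{2\mu}$. If the piece is sampled with probability $\zeta$, the moment becomes at most $1+\zeta(e^{2\mu}-1)\le e^{3\zeta\mu}$. Multiplying over pieces proves (EC.4) at stops.

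At other leaves, $Z_v=0$. At an internal node, let $Y$ be the sum of the means of the selected children. Then $0\le Y\le bp$ and $\mathbb EY=\mu_v$. Given these children, their subtrees are independent. Since $e^x\le1+x+x^2$ on $[0,1]$,
$$\mathbb E\,e^{Z_v}\le\mathbb E\,e^{C_{\lambda-1}Y}\le1+C_{\lambda-1}(1+6bp)\mu_v.$$
This proves (EC.4).

Now condition on the potential offer and on the paths chosen at the ancestors of its stop. The offer itself contributes at most one. The remaining contributions are independent:

- the other fires of its piece have total mean at most $p$;
- the other pieces of its stop have total mean at most $p$;
- at most $bh$ sibling subtrees have mean at most $p$ each;
- the other runs, over all slots, have total mean at most $\sum\varphi(\omega)y_{\ell\omega}\le1$, by (1) or (2).

The conditional moment is therefore at most $\exp(1+6(2p+bhp+1))\le e^8$. ∎

*Survival.* Condition on a potential offer $\omega$ of fire $g$. We bound three bad events.

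First, for each phase in which $\omega$ has work, apply Lemma EC.3 with $\eta$ proportional to $a_{\cdot i}(\omega)$. The load test of that phase fails with probability at most $e^{8-\Lambda}=1/(4P)$. Some load test thus fails with probability at most $1/4$.

Second, we count pieces. The depth-first list of a tree of length $L$ has length at most $2L$, so at most $2L/\rho$ greedy cuts are caused by length. At a cut caused by mass, the piece and the next fire have mass greater than one. The number of such cuts is at most twice the tree's mass.

A selected stop therefore has at most $5+2M_\ell$ sampled pieces in expectation, where
$$M_\ell=\sum_\omega\sum_i\theta_i(\omega)\,y_{\ell\omega}/(2z_\ell).$$
By (3), the expected sum of $M_\ell$ over the selected stops below any selected node is at most $P\le N$. An unconditioned run thus has at most $7N$ pieces in expectation. By the decomposition used in Lemma EC.3, the conditioned run has at most $1+5N+2P(bh+1)\le7NK$. The slot's expected total is at most $14NK$, so it exceeds $56NK$ with probability at most $1/4$.

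Third, Lemma EC.3 and Jensen's inequality show that the conditional expected number of offers of $g$ is at most 8. This number exceeds 32 with probability at most $1/4$.

With conditional probability at least $1/4$, the offer therefore survives and $g$ has at most 32 offers. The number of such offers in $\mathcal S$ has expectation at least $\frac14\sum_{\mathcal S}y_{\ell\omega}$ and never exceeds 32. This gives the stated probability.

*Serviceability.* Let $F_{ji}$ be the set of fires with a surviving offer in slot $(j,i)$. If it is nonempty, the slot has at most $56NK$ pieces. Each piece connects to its anchor at a cost of at most $3\rho=15r_i/N$. The anchors of each of the $K$ skeletons connect to $o_j$ at a cost of at most $51r_i$. Doubling this connected graph and shortcutting the anchors gives a closed walk of length $O(Kr_i)$ in the original metric. The orders of the slot have no work before phase $i$, so the travel condition holds.

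For a surviving offer $\omega$, the crews with $A_{ji}\le2\Lambda$ carry at least half of $\sum_ja_{ji}(\omega)$. Let each of them supply $2a_{ji}(\omega)r_i$. This meets the demand and loads each crew by at most $4\Lambda r_i=O(Kr_i)$. ∎

### EC.2.3. Proof of Theorem 1

If the algorithm passes directly from Step 1 to Step 4, the damage is at most $\mathrm{LP}$ by (8). Otherwise, Step 3 enforces this bound. A single order in the support is 2-serviceable. By Propositions 5 and 6, the final selection is therefore $O(K)$-serviceable in all cases. Propositions 2 and 4 and Assumption 1 give the guarantee, with $k=O(K)=O((\log\log T)^{1+\delta})$.

It remains to bound the number of repetitions of Step 2. For $c<c_g$, let $y_g(c)$ be the total weight of the orders of $g$ with damage at most $c$. By the choice of $c_g$, we have $y_g(c)\le1/2$. By Proposition 6, the 256 rounds produce a surviving offer of damage at most $c$ with probability at least
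$$1-e^{-2y_g(c)}\ge\tfrac54\,y_g(c).$$

Let $S$ be the sum over fires of the largest saving $(c_g-d_\omega)^+$ among their surviving offers. Integrating over $c<c_g$ gives $\mathbb ES\ge\frac54\Gamma$. If Step 2 is reached, no order saves $\Gamma$ alone, so $S\le G\Gamma$. Hence $\Pr(S\ge\Gamma)\ge1/(4G)$.

When $S\ge\Gamma$, the damage is at most $\mathrm{LP}$ by (8). The expected number of repetitions is therefore at most $4G$. ∎

### EC.2.4. Proof of Corollary 1

Use phase parameter $1/6$. Each crew performs its shifts from EC.1.2 itself, as round trips in order of phase. At ordinary speed, the shifts of phases up to $i$ take time at most $CKr_i$, for a constant $C\ge1$. Let $\chi=1+\gamma/\min_jR_j$ and use speed $8CK\chi$. These shifts then take time at most $r_i/(8\chi)\le r_{i-1}$.

Crew $j$ first performs the phases with $r_i\le4(R_j+\gamma)$, and finishes them by time $R_j/2$. It reaches its base by $R_j$, rests, and is back at $o_j$ by $\frac32R_j+\gamma$. For every later phase, this time is at most $3r_i/8$. That phase is thus complete by $r_i/2\le r_{i-1}$. ∎

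## EC.3. Proofs from Section 5

### EC.3.1. Proof of Theorem 2

Let $T=4^M$. For $e=1,\dots,M$, let *block* $e$ consist of the periods in $(4^e/2,4^e]$. Each non-idle plan demands one crew throughout some set of blocks and has damage zero. The idle plan has damage one. A fire's damage is the least damage of a covered plan, so Assumption 1 holds.

A $(k,s)$-reinforced fleet performs at most $ks\,4^e$ units of work by time $4^e$. Therefore at most $2ks$ fires can have covered plans that use block $e$.

*Part 1.* Take $G=(c+1)^2$ fires and one block for each set of $c+1$ fires. The only non-idle plan of a fire uses the blocks of all sets containing it, so Assumption 2 is trivial.

Place all these plans at one stop of phase zero, each with weight $1/(c+1)$ and with $a_{1i}=\theta_i=w_{qi}/r_i$. Put the remaining weight on idle plans. All locations coincide, so every tree is its own unique skeleton and $z\equiv1$. Each period is demanded by at most $c+1$ fires, so (1)–(7) hold and $\mathrm{LP}\le G-(c+1)$.

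If $2ks\le c$, no $c+1$ fires can all be saved, and the damage is at least $G-c$. Finally, $M\le(c+1)^{2(c+1)}$ gives $\log\log T=O(c\log c)$, which proves the claim.

*Part 2.* Chuzhoy et al. (2007) prove the following under the stated assumption, for some constant $\alpha>0$. Consider source–sink pairs in an $n$-vertex digraph, and let $1\le c\le\alpha\log n/\log\log n$. It is hard to route, with at most $c$ paths per arc, a number of pairs within a factor $n^{\Omega(1/c)}$ of the maximum number $\nu$ that can be routed on arc-disjoint paths.

Create one block per arc and one fire per pair. The non-idle plans of a fire correspond to the simple paths joining its pair. No phase meets two blocks, so pricing is a shortest-path problem with nonnegative lengths. Assumption 2 holds, and the instance has size polynomial in $n$.

Arc-disjoint paths give a feasible solution, so $\mathrm{OPT}\le G-\nu$. An algorithm that matches $\mathrm{OPT}$ therefore routes at least $\nu$ pairs with at most $2ks$ paths per arc. Since $\log\log T=O(\log n)$, this contradicts the cited result when $c_0$ is small enough. ∎

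### EC.3.2. Proof of Theorem 3

We reduce from label cover, through an argument on label lists as in Kortsarz (2001). An instance has at most $n$ variables, an alphabet $\mathbb Z_M$ with $M\le n$, and at most $n$ constraints on pairs of distinct variables. By the PCP theorem and parallel repetition (Raz 1998), under the stated assumption no polynomial-time algorithm distinguishes two cases:

- some labeling satisfies all constraints;
- no labeling satisfies more than a fraction $2^{-(\log n)^{1-\delta/2}}$ of them.

Create $M$ sites, indexed by $c\in\mathbb Z_M$, at mutual distance $\Delta=n^{10}$. One crew starts at site zero. For each variable $v$ and label $a$, create a block $(v,a)$ of $n$ periods, preceded by $\Delta$ free periods. Then $T\le2n^{12}$.

At site $c$, place one fire for each constraint $e$, say on $(v,v')$. For each accepted pair $(a,a')$, this fire has a plan of damage zero. The plan demands one crew in the $e$-th period of block $(v,a+c)$ and in the $e$-th period of block $(v',a'+c)$. The idle plan has damage one.

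Suppose that a labeling $\phi$ satisfies all constraints. The crew spends block $(v,a)$ at site $a-\phi(v)$, and works in the $e$-th period on the fire of constraint $e$. Every fire is saved, so $\mathrm{OPT}=0$.

Conversely, suppose that a reinforced fleet attains zero damage. Let $\mathcal L_c(v)$ be the set of labels $a$ such that some copy works at site $c$ during block $(v,a+c)$. For large $n$ we have $sn<\Delta$, so a copy works at only one site per block. Hence $\sum_c|\mathcal L_c(v)|\le kM$ for each $v$.

For every site, each constraint has an accepted pair in the lists of its two variables. Choose $c$ uniformly, and then choose each label uniformly from its list. The function $1/(xx')$ is convex for positive arguments. By Jensen's inequality, each constraint is satisfied with probability at least
$$\mathbb E_c\left[\frac1{|\mathcal L_c(v)|\,|\mathcal L_c(v')|}\right]\ge\frac1{k^2}.$$
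For $k\le2^{(\log T)^{1-\delta}}$ and large $n$, this exceeds $2^{-(\log n)^{1-\delta/2}}$. An algorithm attaining $\mathrm{OPT}$ would thus distinguish the two cases. ∎
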